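# The Total Variation Distance of Hidden Markov Models and Grammars: From Undecidable Thresholds to PSPACE-Complete Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Hidden Markov models (HMMs) and probabilistic grammars describe distributions over strings that can be far longer than the models themselves. We study the cost of comparing two such models in total variation. We settle two questions left open by Kiefer (2018): it is undecidable whether the distance between two HMMs is at least a given rational, and the distance between HMMs over infinite sequences can be approximated in polynomial space. We then show that approximation is hard at constant accuracy, whereas earlier lower bounds required exponentially small error. Telling a distance near 0 from a distance near 1 is #P-hard for HMMs and PSPACE-complete for hierarchical grammars. The same lower bounds hold for computing the entropy of one model to within a fifth of a bit.

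## 1 Introduction

Evaluating a learned or compressed model often means comparing it with another one. The total variation distance is a natural choice, since it determines the error of the best classifier between the two. For latent-variable models of sequences, this raises a basic question: *given the parameters of two models, how hard is it to determine how well they can be told apart?*

For strings of polynomial length, an additive estimate is easy: one draws samples and evaluates both likelihoods. The situation changes when the length is not bounded in this way. For HMMs over infinite sequences, Chen and Kiefer (2014) showed that the distance $d$ can be approximated, and asked whether "$d\ge\tau$" is decidable for rational $\tau$. For HMMs over finite strings, Kiefer (2018) proved that the strict comparison "$d>\tau$" is undecidable, and that approximation with the accuracy written in binary is #P-hard and in PSPACE. He left open both the non-strict comparison and whether the PSPACE bound extends to infinite sequences. His hardness result does not exclude an efficient algorithm with error, say, $0.01$.

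We treat a *pair* of models as the object to compute with. A few operations on pairs keep the descriptions small and change a divergence by an exact formula. For instance, repeating a model a random number of times and then mixing it with a reference model acts as an affine map on the reciprocal of the $\chi^2$-divergence. Iterating this map turns an exponentially small gap into a nearly maximal one.

Our contributions are the following (Tab. 2). (1) We prove that "$d\ge\tau$" is undecidable. (2) We prove that exponentially long prefixes determine the distance over infinite sequences up to a small error, which places its approximation in PSPACE. (3) We prove that approximating the distance of HMMs within any fixed $\varepsilon<1/2$ is #P-hard. (4) We prove that the same task is PSPACE-complete for hierarchical grammars, and hence PSPACE-hard for probabilistic context-free grammars (PCFGs).

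## 2 Latent Sequence Models

All parameters are rationals written in binary, and the size of a model includes their lengths.

**Definition 2.1 (Weighted automaton).** A weighted automaton over an alphabet $\Sigma$ consists of a row vector $\alpha$, square matrices $(M_a)_{a\in\Sigma}$ and a column vector $\omega$. It computes $g(w)=\alpha M_w\omega$, where $M_w=M_{w_1}\cdots M_{w_\ell}$. It is *contracting* if $\sum_{a,j}\lvert M_a(i,j)\rvert<1$ for every state $i$.

Direct sums and Kronecker products show that these functions are closed under sums and pointwise products. For a contracting automaton, $\sum_w g(w)=\alpha(I-\sum_aM_a)^{-1}\omega$ is a computable rational.

**Definition 2.2 (HMM).** An HMM, or labelled Markov chain, is a weighted automaton with nonnegative entries such that $\alpha\mathbf 1=1$ and $\omega+\sum_aM_a\mathbf 1=\mathbf 1$. It is *terminating* if it computes a probability distribution on $\Sigma^*$. It is *perpetual* if $\omega=0$. In that case it defines a measure on infinite sequences under which the prefix $w$ has probability $\alpha M_w\mathbf 1$.

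A terminating HMM becomes perpetual if it repeats an end marker forever. Lower bounds for the first kind therefore apply to the second.

**Definition 2.3 (Hierarchical grammar).** A hierarchical grammar lists symbols at levels $0,\dots,D$. A symbol at level 0 has a distribution over $\Sigma$. A symbol $s$ at level $\ell\ge1$ has a distribution $\theta_s$ over pairs of symbols at level $\ell-1$, and generates strings of length $2^\ell$ by
$$p_s(w'w'')=\sum_{s',s''}\theta_s(s',s'')\,p_{s'}(w')\,p_{s''}(w''),\qquad \lvert w'\rvert=\lvert w''\rvert. \tag{1}$$

These are non-recursive PCFGs whose parse trees all have the same shape. Models of this kind are used to study learning from compositional data (Mossel, 2016; Cagnetta et al., 2024). We compare the distributions of two symbols at level $D$.

### 2.1 Comparing Two Models

The total variation distance is $d(p,q)=\sup_E\lvert p(E)-q(E)\rvert$. On a countable set it equals $\frac12\sum_w\lvert p(w)-q(w)\rvert$, and we also use the affinity $A(p,q)=\sum_w\sqrt{p(w)q(w)}$. If $p$ vanishes wherever $q$ does, we write $L=p/q$ and $\chi^2(p\Vert q)=\mathbb E_q(L-1)^2$. We use the standard inequalities
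$$1-A\le d,\qquad d^2\le1-A^2\le2(1-A),\qquad 4d^2\le\chi^2. \tag{2}$$

**Definition 2.4 (Gap reduction).** A gap reduction from a decision problem takes an instance and an integer $k\ge1$ in unary, and outputs a pair of models $(p,q)$ in polynomial time. On yes-instances, $d(p,q)\ge1-2^{-k}$. On no-instances, $\chi^2(p\Vert q)\le4^{-k}$, and hence $d(p,q)\le2^{-k}$.

A gap reduction makes the problem solvable by approximating $d$ within any fixed $\varepsilon<1/2$. We rely on one earlier upper bound.

**Proposition 2.5 (Kiefer, 2018).** *Given two terminating HMMs and a rational $\varepsilon>0$ in binary, a number within $\varepsilon$ of their distance can be computed in polynomial space.*

## 3 From Operations on Pairs of Models…

Our reductions are assembled from the five operations in Tab. 1. We describe them here and verify the table in Sec. A.

**Table 1: Operations on pairs.** Here $v=\chi^2(p\Vert q)$. The loop formula requires $mv<1$.

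| Operation | Effect | Cost |
|---|---|---|
| Difference | $d=\lVert g\rVert_1/Z$ | linearly many HMM states |
| Reciprocal | $v=c^2\,\mathbb E_\mu[1/f]/Z$ | one mixture component per term of $\mu f$ |
| Dilution by $\gamma$ | $v\mapsto\gamma^2v$ | adds a copy of $q$ to $p$ |
| Loop with mean $m$ | $v\mapsto mv/(1-mv)$ | one more state in each HMM |
| Power $M$ | $1+v\mapsto(1+v)^M$ | $O(\log M)$ more grammar levels |

**Theorem 3.1.** *Each operation has the effect and cost listed in Tab. 1.*

### 3.1 Differences and Reciprocals

The *difference* operation takes a nonzero contracting automaton $g$, whose weights may be negative. It returns two terminating HMMs and a rational $Z>0$ such that their distance is $\lVert g\rVert_1/Z$, where $\lVert g\rVert_1=\sum_w\lvert g(w)\rvert$.

The *reciprocal* operation takes a distribution $\mu$ on a finite set, a function $f\ge1$, a function $\xi$ with values $\pm1$ and $\mathbb E_\mu\xi=0$, and a number $c\in(0,1]$. It returns
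$$q=\mu f/Z,\qquad p=\mu\,(f+c\xi)/Z,\qquad Z=\mathbb E_\mu f. \tag{3}$$
Then $L=1+c\xi/f$, so outcomes with large $f$ carry almost no evidence. Summing the reciprocal of a mixture of product distributions is #P-hard (Vergari et al., 2021). We use a version with an explicit gap, in which $f$ penalizes violated constraints.

### 3.2 Dilutions, Loops and Powers

*Dilution* by $\gamma\in[0,1]$ replaces $(p,q)$ with $((1-\gamma)q+\gamma p,\;q)$.

The *loop* with mean $m$ applies the following to both models. It draws $j\ge0$ with probability $\frac1{1+m}\big(\frac m{1+m}\big)^j$ and outputs $j$ independent samples, each enclosed in a pair of new bracket letters. For every $s>0$ with $m(\mathbb E L^s-1)<1$, the new likelihood ratio $L'$ satisfies
$$\mathbb E\,L'^{\,s}=\frac1{1-m(\mathbb E L^s-1)}. \tag{4}$$
Expectations of likelihood ratios are always taken under the second model of the pair.

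The *power* $M$ outputs exactly $M$ independent samples. A grammar can do this for exponentially large $M$ by repeated doubling.

## 4 …to the Complexity of Their Distance

**Table 2: Comparing two models in total variation.** Errors are additive.

| Query | Models | Previously | Here |
|---|---|---|---|
| Is $d\ge\tau$? | HMMs | open | undecidable (Thm. B.1) |
| $d$ within a fixed $\varepsilon<1/2$ | HMMs | #P-hard for exponentially small $\varepsilon$ | #P-hard (Thm. B.3) |
| $d$ within $\varepsilon$ in binary | perpetual HMMs | computable, PSPACE bound open | in PSPACE (Thm. B.5) |
| $d$ within a fixed $\varepsilon<1/2$, or $\varepsilon$ in binary | hierarchical grammars | #P-hard for exponentially small $\varepsilon$ | PSPACE-complete (Thms. C.1, C.2) |

**Theorem 4.1.** *All statements in the last column of Tab. 2 hold.*

We outline the arguments below. Full proofs are in the Appendix.

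**Thresholds.** The distance is a sum of absolute values, so an exceptional string can easily make it *larger* than a known baseline. The non-strict problem needs an exceptional string to make it *smaller*. We obtain the missing minus sign from the identity $\sum_{j=-J}^J\lvert h-j\rvert=h^2+J(J+1)$ for integers $\lvert h\rvert\le J$. When an automaton computes $h$, the right side can be summed exactly over all strings. Omitting terms on the left therefore subtracts absolute values from a known rational.

**Constant accuracy.** The reciprocal operation encodes a model count in $\chi^2$. A loop followed by a dilution acts on $1/\chi^2$ as an expanding affine map, whose fixed point we place at the threshold of interest. Below the threshold, $\chi^2$ tends to zero exponentially fast. At the threshold, a fourth-moment bound keeps the distance bounded away from zero. Each round uses the previous $p$ only once, so the size stays polynomial.

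**Infinite sequences.** Any difference between two initial distributions of an $r$-state HMM is visible within $r$ steps, up to an exponential factor. Hence the affinity of the prefix distributions keeps falling while the prefixes still underestimate the distance. It can fall by at most 1 in total, which bounds the length needed.

**Hierarchical grammars.** We evaluate a quantified Boolean formula from the inside out. A substring prints a random claim about the value of a subformula. The reciprocal operation makes that substring informative essentially only when its two children certify premises implying the claim. This is rare, and a power restores its frequency before the next stage. The grammar never stores a whole claim: the claim is recorded in the pattern of symbols whose likelihood is zero.

**Entropies and other divergences.** Our gaps are nearly maximal. The lower bounds therefore extend to the Hellinger distance, the Kullback–Leibler divergence and the entropy of the generated string (Cor. D.1).

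## 5 Discussion and Conclusions

We have shown that a coarse comparison of two latent sequence models can be intractable, and that an exact comparison with a threshold is undecidable in both directions.

The closest work is that of Chen and Kiefer (2014) and Kiefer (2018). Earlier, Lyngsø and Pedersen (2002) and Cortes et al. (2007) proved NP-hardness for computing distances between HMMs. Cortes et al. (2008) proved PSPACE-hardness for relative entropy, where it is already hard to decide finiteness. That argument does not apply to bounded divergences. For PCFGs, de la Higuera et al. (2014) proved undecidability results about exact distances. Kiefer and Sistla (2016) gave efficient tests for HMMs at distance one, whereas our horizon bound applies at every distance.

In fixed dimension, exact computation is #P-hard already for product distributions (Bhattacharyya et al., 2023). Relative approximation is nevertheless possible for these distributions (Feng et al., 2023) and their mixtures (Feng et al., 2026; Bhattacharyya et al., 2026). Our results show that, unless #P problems have randomized polynomial-time algorithms, such schemes cannot extend to HMMs with running time polynomial in the description alone. Our hard instances emit exponentially long strings, as they must to defeat sampling.

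Several ingredients have precedents. Polarization of statistical distance originates with Sahai and Vadhan (2003), for samplers given as Boolean circuits and a constant initial gap. Variance recursions with an unstable fixed point are familiar from hierarchical models of disorder (Derrida et al., 1992). The horizon bound is a quantitative form of merging of opinions (Blackwell and Dubins, 1962). The law of a grammar's likelihood vector evolves quadratically, as in reconstruction on trees (Mézard and Montanari, 2006), and general quadratic dynamical systems are PSPACE-complete to simulate (Arora et al., 1994). Here the dynamics are restricted to the nonnegative bilinear rule (1).

One gap remains. For hierarchical grammars our bounds match, but for HMMs we do not determine where approximation lies between #P and PSPACE. The construction in Sec. C keeps a stack of hidden symbols, and simulating that stack directly would take exponentially many HMM states.

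## A Operations on Pairs

This section proves Thm. 3.1.

**Difference.** Let $\bar\alpha,\bar M_a,\bar\omega$ be the entrywise absolute values of the parameters of $g$. Put $z=(I-\sum_a\bar M_a)^{-1}\bar\omega$ and $Z=\bar\alpha z$, and delete the states with $z_i=0$. The parameters
$$\bar\alpha_iz_i/Z,\qquad \bar M_a(i,j)\,z_j/z_i,\qquad \bar\omega_i/z_i$$
define a terminating HMM. It follows each path of the automaton with probability $\lvert\text{weight}\rvert/Z$. Double its states to track the sign of the path. Let $p$ print this sign as a last letter, and let $q$ print the opposite sign. Then $p(w,\pm)-q(w,\pm)=\pm g(w)/Z$, so $d(p,q)=\lVert g\rVert_1/Z$.

**Reciprocal.** Both functions in (3) are nonnegative and sum to one. Moreover,
$$\mathbb E_q(L-1)^2=\mathbb E_\mu[f\cdot c^2/f^2]/Z=c^2\,\mathbb E_\mu[1/f]/Z.$$
Suppose that $\mu f=\mu+\sum_j\lambda_j\mu_j$ for weights $\lambda_j\ge0$ and distributions $\mu_j$. Then $Z=1+\sum_j\lambda_j$, and $q$ is a mixture of $\mu$ and the $\mu_j$. Replacing the component $\mu$ with $\mu(1+c\xi)$ gives $p$.

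**Dilution.** A mixture of HMMs is their disjoint union with a mixed initial distribution. The operation multiplies $L-1$ by $\gamma$.

**Loop.** Add a new initial state. With probability $1/(1+m)$ it stops. Otherwise it prints an opening bracket and moves to the old initial distribution. Replace each old stop with a transition that prints a closing bracket and returns to the new state.

The output determines the individual samples, so $L'$ is the product of their likelihood ratios. Summing the geometric series gives (4). The case $s=2$ is the entry in Tab. 1, since $\mathbb E L^2=1+v$.

**Power.** Two symbols of the same level can be mixed or concatenated by adding one symbol. A symbol can be raised one level by concatenating it with a constant string. Thus any two symbols can be concatenated after padding. Repeated doubling along the binary expansion of $M$ yields $M$ independent copies, using $O(\log M)$ further levels and polynomially many symbols.

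When the same construction is applied to several symbols of one level, the padding occupies the same positions. It changes no likelihood ratio or distance, and we omit it from now on. Independence gives $\mathbb E L'^2=(\mathbb E L^2)^M$. ∎

## B Hidden Markov Models

### B.1 Thresholds

**Theorem B.1 (Undecidability of the non-strict threshold).** *Given terminating HMMs $p,q$ and a rational $\tau$, it is undecidable whether $d(p,q)\ge\tau$. The same holds for $d(p,q)=\tau$.*

*Proof.* We reduce from Post's correspondence problem, using its classical arithmetic encoding (Paterson, 1970). An instance consists of words $u_a,v_a\in\{1,2\}^*$ for $a\in\Sigma$, of length at most $\lambda\ge1$. A solution is a nonempty $w\in\Sigma^*$ whose concatenations $u_w$ and $v_w$ are equal.

Let $\mathrm{num}$ denote the value of a word in base 3. It is injective on $\{1,2\}^*$. Put
$$h(w)=\mathrm{num}(u_w)-\mathrm{num}(v_w).$$
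A nonempty $w$ is a solution exactly when $h(w)=0$, and always $\lvert h(w)\rvert<3^{\lambda\lvert w\rvert}$. Reading a letter updates each of the two numbers by an affine map, so a weighted automaton computes $h$.

Let $B=3^{\lambda+1}$ and $\Gamma=\{-\frac{B-1}2,\dots,\frac{B-1}2\}$. For $z\in\Gamma^\ell$, let $j(z)$ be its value in base $B$, most significant digit first. This is a bijection from $\Gamma^\ell$ onto $\{-J_\ell,\dots,J_\ell\}$, where $J_\ell=(B^\ell-1)/2$. For $\ell\ge1$ we have $J_\ell\ge3^{\lambda\ell}$.

Define $c(0)=3$, $c(\pm1)=0$, and $c(j)=1$ otherwise. For integers with $\lvert h\rvert\le J$,
$$\sum_{j=-J}^{J}\lvert h-j\rvert=h^2+J(J+1),\qquad \lvert h-1\rvert+\lvert h+1\rvert-2\lvert h\rvert=2\cdot\mathbb 1[h=0].$$
Subtracting the second identity from the first gives, for $\lvert w\rvert=\ell\ge1$,
$$\sum_{z\in\Gamma^\ell}c(j(z))\,\lvert h(w)-j(z)\rvert=h(w)^2+\frac{B^{2\ell}-1}{4}-2\cdot\mathbb 1[h(w)=0]. \tag{5}$$

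Now work over the alphabet $\Sigma\times\Gamma$. A weighted automaton computes $j(z)$. A deterministic finite automaton computes $c(j(z))$, because any digit read after a nonzero digit makes the absolute value at least 2. Hence
$$g(w,z)=\rho^{\lvert w\rvert}\,c(j(z))\,\big(h(w)-j(z)\big)$$
is computed by a weighted automaton for every rational $\rho>0$. It vanishes on the empty word, and it is nonzero by (5).

Choose $\rho$ small enough that both this automaton and the automaton for the summand of
$$R=\sum_{w\in\Sigma^*}\rho^{\lvert w\rvert}\Big(h(w)^2+\frac{B^{2\lvert w\rvert}-1}{4}\Big)$$
are contracting. Then $R$ is a computable rational. By (5), the difference operation yields terminating HMMs with
$$d(p,q)=\frac RZ-\frac2Z\sum_{w\text{ a solution}}\rho^{\lvert w\rvert}.$$
With $\tau=R/Z$, each of $d\ge\tau$ and $d=\tau$ holds exactly when there is no solution. ∎

### B.2 Constant Accuracy

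**Lemma B.2 (Amplification of a $\chi^2$ gap).** *Suppose we are given terminating HMMs $p,q$ with $\lvert p(w)-q(w)\rvert\le q(w)/5$ for all $w$, a rational $v_0>0$, and integers $b,k\ge1$ in unary. In polynomial time we can construct terminating HMMs $p',q'$ such that*

1. *if $\chi^2(p\Vert q)\ge v_0$, then $d(p',q')\ge1-2^{-k}$;*
2. *if $\chi^2(p\Vert q)\le(1-2^{-b})v_0$, then $\chi^2(p'\Vert q')\le4^{-k}$.*

*Proof.* Let $\gamma=1/200$, and put $v_t=\gamma^2/13$ for all $t\ge1$. Start from $(p_0,q_0)=(p,q)$. For $t=0,\dots,T-1$, obtain $(p_{t+1},q_{t+1})$ by a loop with mean $1/(14v_t)$ followed by a dilution by $\gamma$. Finally, obtain $(p',q')$ by a loop with mean $m=2^{k+1}/\gamma^4$. We choose $T\ge1$ below, with $T=O(b+k)$.

Each round adds one state to $q_t$. It adds one state and a copy of $q_{t+1}$ to $p_t$. The new parameters are old ones multiplied by the constants of that round. The construction therefore takes polynomial time.

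*Below the threshold.* Write $\rho_t=\chi^2(p_t\Vert q_t)/v_t$, and assume $0<\rho_0\le1-2^{-b}$; the case $\rho_0=0$ is trivial. By Tab. 1, whenever $\rho_t<1$,
$$\rho_{t+1}=\frac{13\rho_t}{14-\rho_t},\qquad\text{that is,}\qquad \frac1{\rho_{t+1}}-1=\frac{14}{13}\Big(\frac1{\rho_t}-1\Big).$$
Thus every $\rho_t$ is less than 1, and $\chi^2(p_T\Vert q_T)\le\rho_T\le2^b(13/14)^T$. Choose $T$ so that $m\,2^b(13/14)^T\le4^{-k}/2$. The last loop then gives $\chi^2(p'\Vert q')\le4^{-k}$.

*At the threshold.* Suppose that $\chi^2(p\Vert q)=v_0$, and let $L_t=p_t/q_t$. We show by induction that
$$\mathbb E L_t^2=1+v_t,\qquad \mathbb E L_t^4\le1+7v_t. \tag{6}$$
For $t=0$, expanding around 1 and using $\lvert L_0-1\rvert\le1/5$ gives $\mathbb E L_0^4-1\le(6+\frac45+\frac1{25})v_0\le7v_0$.

Assume (6), and let $1+X$ be the likelihood ratio after the next loop. By (4),
$$\mathbb E X=0,\qquad \mathbb E X^2=\tfrac1{13},\qquad \mathbb E(1+X)^4\le2.$$
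Since $X\ge-1$, we have $X^3\le(1+X)^4$ and $X^4\le1+(1+X)^4$. Hence $\mathbb E X^3\le2$ and $\mathbb E X^4\le3$. After the dilution, $L_{t+1}=1+\gamma X$. Its second moment is $1+v_{t+1}$, and
$$\mathbb E L_{t+1}^4-1\le6v_{t+1}+8\gamma^3+3\gamma^4\le7v_{t+1},$$
because $11\gamma\le1/13$. This proves (6).

In the last round, Hölder's inequality gives $\mathbb E\lvert X\rvert\ge(\mathbb E X^2)^{3/2}(\mathbb E X^4)^{-1/2}\ge1/100$. Therefore $d(p_T,q_T)=\frac\gamma2\mathbb E\lvert X\rvert\ge\gamma^2$, and $1-A(p_T,q_T)\ge\gamma^4/2$ by (2). Applying (4) with $s=1/2$ yields $A(p',q')\le1/(1+2^k)$. Hence $d(p',q')\ge1-2^{-k}$.

*Above the threshold.* Suppose that $v=\chi^2(p\Vert q)>v_0$. Let $\Phi$ be the Markov kernel that keeps its input with probability $\sqrt{v_0/v}$ and otherwise replaces it with a fresh sample from $q$. This kernel is used only in the analysis. We have $\Phi q=q$. The pair $(\Phi p,q)$ satisfies the pointwise hypothesis and lies exactly at the threshold.

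If one pair is the image of another under a kernel, this remains true after a dilution, with the same kernel. It also remains true after a loop, by applying the kernel to each bracketed sample. So the final pair built from $(\Phi p,q)$ is an image of $(p',q')$. Kernels cannot increase total variation, and the previous case gives the bound. ∎

**Theorem B.3 (Hardness at constant accuracy).** *Deciding whether a CNF has at least $K$ satisfying assignments has a gap reduction to terminating HMMs. Consequently, for every fixed $\varepsilon<1/2$, approximating their distance within $\varepsilon$ is #P-hard.*

*Proof.* Let the CNF have $n$ variables and $S$ satisfying assignments, and assume $1\le K\le2^n$. Let $\mathrm{viol}(y)$ count the clauses violated by $y$. Apply the reciprocal operation with $\mu$ uniform on pairs $(y,\xi)\in\{\pm1\}^n\times\{\pm1\}$, with $c=1/5$, and with
$$f=1+2^{n+1}\,\mathrm{viol}(y).$$
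The assignments violating a clause form a subcube. Thus $p$ and $q$ are mixtures of polynomially many product distributions, and hence small terminating HMMs. They satisfy $\lvert p-q\rvert\le q/5$, and
$$25\cdot2^nZ\cdot\chi^2(p\Vert q)=\sum_y\frac1{f(y)}\in\big[S,\;S+\tfrac12\big].$$
Set $v_0=K/(25\cdot2^nZ)$. If $S\ge K$, then $\chi^2\ge v_0$. If $S<K$, then $\chi^2\le(1-2^{-n-1})v_0$. Lemma B.2 with $b=n+1$ gives the gap reduction, and binary search over $K$ computes $S$. ∎

Encoding the letters by a fixed-length binary code preserves all divergences, so the theorem also holds over a two-letter alphabet.

### B.3 Infinite Sequences

For perpetual HMMs, write $p(w)$ for the probability of the prefix $w$. Let $d_n$ and $A_n$ be the distance and affinity of the length-$n$ prefix distributions. Cylinders generate the $\sigma$-algebra, so $d_n$ increases to $d$.

**Lemma B.4 (Exponential horizon).** *Let two perpetual HMMs have $r$ states in total, and let $\Delta$ be a common denominator of their transition probabilities. Put $C=r\cdot r!\cdot\Delta^{r^2}$. For every integer $T\ge1$,*
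$$d-d_{rT}\le C\sqrt{2/T}.$$

*Proof.* View the two models as two initial distributions of their disjoint union. For a row vector $x\in\mathbb R^r$, define $\nu_n(x)=\sum_{\lvert w\rvert=n}\lvert xM_w\mathbf 1\rvert$. This is nondecreasing in $n$ and at most $\lVert x\rVert_1$. Call its limit $\nu(x)$. We first show that
$$\nu(x)\le C\,\nu_r(x). \tag{7}$$

As in equivalence testing (Tzeng, 1992), the spaces $\mathrm{span}\{M_w\mathbf 1:\lvert w\rvert\le j\}$ grow strictly until they stabilize. Their union therefore has a basis of $s\le r$ vectors $M_w\mathbf 1$ with $\lvert w\rvert<r$. Let $G$ have these vectors as columns, and choose $s$ rows forming a nonsingular matrix $G_0$.

The entries of $G_0$ lie in $[0,1]$ and are multiples of $\Delta^{-r}$. By Cramer's rule, the entries of $G_0^{-1}$ have absolute value at most $(s-1)!\,\Delta^{rs}$. Let $x'$ equal $xGG_0^{-1}$ on the chosen coordinates and zero elsewhere. Then $x'G=xG$, so $\nu(x)=\nu(x')\le\lVert x'\rVert_1$. Each entry of $xG$ has absolute value at most $\nu_r(x)$, and (7) follows.

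When $p(w),q(w)>0$, let $p_w,q_w$ be the laws of the continuation after $w$. They arise from initial distributions of the same chain, so (7) gives $d(p_w,q_w)\le C\,d_r(p_w,q_w)$. Write $\pi(w)=\min\{p(w),q(w)\}$. The sums over $w$ below range over words of length $n$ with $\pi(w)>0$, so $\sum_w\pi(w)=1-d_n\le1$. For every $j$,
$$1-d_{n+j}=\sum_{w}\sum_{\lvert u\rvert=j}\min\{p(w)p_w(u),\,q(w)q_w(u)\}\ge\sum_w\pi(w)\big(1-d(p_w,q_w)\big).$$
Letting $j\to\infty$ gives
$$d-d_n\le C\sum_w\pi(w)\,d_r(p_w,q_w).$$
On the other hand, by (2) and the Cauchy–Schwarz inequality,
$$A_n-A_{n+r}=\sum_w\sqrt{p(w)q(w)}\,\big(1-A_r(p_w,q_w)\big)\ge\frac12\sum_w\pi(w)\,d_r(p_w,q_w)^2\ge\frac{(d-d_n)^2}{2C^2}.$$
Sum this over $n=0,r,\dots,(T-1)r$. The left sides total at most 1, and $d-d_n\ge d-d_{rT}$ in every term. Hence $T(d-d_{rT})^2\le2C^2$. ∎

**Theorem B.5 (Approximation over infinite sequences).** *Given two perpetual HMMs and a rational $\varepsilon\in(0,1)$ in binary, a number within $\varepsilon$ of their distance can be computed in polynomial space.*

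*Proof.* Let $n_0=r\lceil32C^2/\varepsilon^2\rceil$ and $\delta=\varepsilon/(4n_0)$. Both have polynomially many bits, and Lemma B.4 gives $d-d_{n_0}\le\varepsilon/4$.

In both models, multiply all transition probabilities by $1-\delta$ and stop with probability $\delta$ in every state. The resulting terminating HMMs have distance $d'=\sum_{n\ge0}\delta(1-\delta)^nd_n$. Therefore
$$d\ge d'\ge(1-\delta)^{n_0}d_{n_0}\ge d-\varepsilon/2.$$
Apply Prop. 2.5 with accuracy $\varepsilon/2$. ∎

## C Hierarchical Grammars

### C.1 Hardness

**Theorem C.1 (Hardness for hierarchical grammars).** *The truth problem for quantified Boolean formulas has a gap reduction to hierarchical grammars over a two-letter alphabet.*

*Proof.* We write truth values as $\pm1$, with $+1$ for true. Consider a prenex formula with quantified variables $y_1,\dots,y_n$, where $n\ge1$, and quantifier-free part $\varphi$. Add an unquantified variable $y_0$ on which nothing depends.

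**Facts and headers.** Define $V_i:\{\pm1\}^{i+1}\to\{\pm1\}$ by $V_n=\varphi$ and
$$V_i(y)=V_{i+1}(y,-1)\circ_iV_{i+1}(y,+1).$$
Here $\circ_i$ is AND or OR according to the quantifier of $y_{i+1}$. For $i\ge1$, the *facts* of stage $i$ are
$$F_i=\{(y,V_i(y)):y\in\{\pm1\}^{i+1}\}.$$
Let $F_0=\{(-1,+1),(+1,+1)\}$ if the formula is true, and $F_0=\emptyset$ otherwise.

Let $N$ be $n+5$ plus the number of gates of $\varphi$, and set
$$a=4Nn+3k+2,\qquad \eta=2^{-a},\qquad \Lambda=\eta^{-4},\qquad \beta=2^{-N}\eta^2,\qquad \epsilon_i=16^{N(n-i)}\eta.$$
Note that $2^N\eta\le1/4$, that $1/\Lambda\le\eta\beta$, and that $\eta\le\epsilon_i\le\epsilon_0=8^{-k}/4$.

A *header* of stage $i$ is a string $z$ over $\{\pm1\}$. Its first $i+2$ entries form its *claim*. Each stage has a CNF on its headers, and $\mathrm{viol}_i(z)$ counts the violated clauses.

- At stage $n$, headers have length $N+2a$. They list $y$, a value $v$, values for the gates of $\varphi$, and filler entries. The CNF requires that the gate values be correct, that $v$ be the output, and that the filler entries be $+1$.
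- At a stage $i<n$, headers have length $N$. They list $(y,v,v^-,v^+)$ and filler entries. The CNF requires that $v=v^-\circ_iv^+$ and that the filler entries be $+1$. At stage 0 it also requires $v=+1$. The *premises* of $z$ are $x^-(z)=(y,-1,v^-)$ and $x^+(z)=(y,+1,v^+)$.

Call a header *correct* if it satisfies its CNF and its premises, if any, belong to $F_{i+1}$. Taking the claim is a bijection from the correct headers of stage $i$ to $F_i$.

**Units and blocks.** We proceed from stage $n$ down to stage 0. At each stage we define distributions $q_i$ and $p_{i,j,\sigma}$ on *units*, for $1\le j\le i+2$ and $\sigma=\pm1$. Their $M_i$-th powers are distributions $Q_i$ and $P_{i,j,\sigma}$ on *blocks*. For $x\in\{\pm1\}^{i+2}$ and a block $W$ in the support of $Q_i$, put
$$R_i(x,W)=\sum_{j=1}^{i+2}\frac{P_{i,j,x_j}(W)}{Q_i(W)}.$$
We think of $W$ as certifying $x$ when this quantity is zero.

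A unit of stage $n$ is a header. Let $\mu_n$ be uniform and let $f_n=1+\Lambda\,\mathrm{viol}_n$. A unit of stage $i<n$ is a triple $(z,W^-,W^+)$ of a header and two blocks of stage $i+1$. Let $\mu_i=\text{uniform}\otimes Q_{i+1}\otimes Q_{i+1}$ and
$$f_i=1+\Lambda\Big(\mathrm{viol}_i(z)+R_{i+1}(x^-(z),W^-)+R_{i+1}(x^+(z),W^+)\Big).$$
At every stage, apply the reciprocal operation and fix the block length:
$$Z_i=\mathbb E_{\mu_i}f_i,\qquad q_i=\frac{\mu_if_i}{Z_i},\qquad p_{i,j,\sigma}=\frac{\mu_i\,(f_i-\sigma z_j)}{Z_i},\qquad M_i=\frac{\eta Z_i}{\beta}.$$
Each $p_{i,j,\sigma}$ vanishes wherever $q_i$ does, and
$$p_{i,j,\sigma}/q_i=1-\sigma z_j/f_i. \tag{8}$$

**Size.** Expand $\mu_if_i$ term by term. A clause contributes a multiple of $\mu_i$ conditioned on a subcube of headers. The first premise contributes, for each $j$ and $\sigma$, the term
$$\Lambda\,\big(\text{uniform}\cdot\mathbb 1[x^-_j(z)=\sigma]\big)\otimes P_{i+1,j,\sigma}\otimes Q_{i+1},$$
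and the second premise is symmetric. The component $\mu_i(1-\sigma z_j)$ is $\mu_i$ conditioned on $z_j=-\sigma$.

So each unit distribution is a mixture of polynomially many components with explicit weights. Each component is a product distribution on the header, followed, when $i<n$, by two block distributions already constructed.

For $i<n$, each $R_{i+1}$ has mean $i+3$. Thus $Z_i=1+\Lambda\big(\mathbb E\,\mathrm{viol}_i+2(i+3)\big)$, where the mean is over uniform headers, and similarly $Z_n=1+\Lambda\,\mathbb E\,\mathrm{viol}_n$. Since $\Lambda=2^{4a}$ and headers have length at most $4a$, these are integers with polynomially many bits. So are the $M_i=2^{N+a}Z_i$. By Sec. A, all our distributions are symbols of one hierarchical grammar that can be built in polynomial time.

**Invariant.** Call a unit *sound* if its header is correct and $f_i=1$. Define
$$b_i(x)=\mu_i(\text{sound with claim }x),\qquad e_i=\mathbb E_{\mu_i}\big[\mathbb 1[\text{unsound}]/f_i\big].$$
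We prove by downward induction that
$$\lvert b_i(x)-\beta\rvert\le\epsilon_i\beta\quad\text{for all }x\in F_i,\qquad e_i\le\epsilon_i\beta. \tag{9}$$
At stage $n$ we have $b_n(x)=2^{-N-2a}=\beta$ and $e_n\le1/\Lambda\le\epsilon_n\beta$.

Assume (9) at a stage $i\ge1$, and drop the index $i$ from $\epsilon,f,q,M,Z,R$. Draw a block $W\sim Q_i$. For each $x\in\{\pm1\}^{i+2}$, consider two disjoint events:

- $\mathcal G_x$: the block contains a sound unit with claim $x$;
- $\mathcal B_x$: it contains no such unit, yet $R(x,W)<1/2$.

By (8), $\mathcal G_x$ implies $R(x,W)=0$. It is impossible when $x\notin F_i$.

For $x\in F_i$, the expected number of sound units with claim $x$ is $\lambda=Mb_i(x)/Z$, and $\lvert\lambda-\eta\rvert\le\epsilon\eta$. Since $\lambda-\lambda^2/2\le\Pr(\mathcal G_x)\le\lambda$ and $\eta\le\epsilon$,
$$\lvert\Pr(\mathcal G_x)-\eta\rvert\le3\epsilon\eta. \tag{10}$$
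Let $s$ be the expected total number of sound units in the block. Then $s\le2\eta\lvert F_i\rvert\le2^N\eta\le1/4$.

**False certificates are rare.** We claim that, for every $x$,
$$\Pr(\mathcal B_x)\le4^N\epsilon\eta. \tag{11}$$
The probability of two or more sound units is at most $s^2/2\le4^N\epsilon\eta/2$.

Suppose instead that $\mathcal B_x$ holds and there is at most one sound unit. That unit, if present, has a claim different from $x$. Hence there is a coordinate $j$ for which the sound units contribute a factor of 1 or 2 to $P_{i,j,x_j}(W)/Q_i(W)$. The factor $Y_j$ contributed by the unsound units must then be less than $1/2$.

Now fix $j$. By (8), $Y_j=\prod_{u=1}^M(1-\zeta_u)$, where the $\zeta_u$ are independent copies, under $q$, of
$$\zeta=x_jz_j\,\mathbb 1[\text{unsound}]/f.$$
Because $\mathbb E_q[z_j/f]=\mathbb E_{\mu_i}[z_j]/Z=0$, we have $\lvert\mathbb E\zeta\rvert\le q(\text{sound})=s/M$. Also $\mathbb E\zeta^2=e_i/Z\le\epsilon\eta/M$. It follows that $\mathbb E Y_j\ge1-s\ge3/4$, and that
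$$\frac{\mathbb E Y_j^2}{(\mathbb E Y_j)^2}=\Big(1+\frac{\operatorname{Var}\zeta}{(1-\mathbb E\zeta)^2}\Big)^M\le\exp(4\epsilon\eta)\le1+8\epsilon\eta.$$
If $Y_j<1/2$, then $Y_j$ deviates from its mean by at least a third of that mean. Chebyshev's inequality gives $\Pr(Y_j<1/2)\le72\epsilon\eta$. There are at most $N$ coordinates, and $72N\le4^N/2$ for $N\ge5$. This proves (11).

**Inductive step.** Put $\epsilon'=2\cdot4^N\epsilon$, so that $3\epsilon'\le\epsilon_{i-1}\le1$. By (10) and (11),
$$\lvert\Pr(R(x,W)=0)-\eta\rvert\le\epsilon'\eta\quad\text{for }x\in F_i,\qquad \Pr(\mathcal G_x\cup\mathcal B_x)\le2\eta\quad\text{for all }x.$$

Under $\mu_{i-1}$, the header and the two blocks are independent. Each fact in $F_{i-1}$ has exactly one correct header, which has probability $2^{-N}$. A unit with that header is sound exactly when both of its $R$ terms vanish. So $b_{i-1}(x)$ lies between $(1-\epsilon')^2\beta$ and $(1+\epsilon')^2\beta$. This gives the first part of (9).

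Next consider an unsound unit with $1/f_{i-1}>2/\Lambda$. Its header satisfies the CNF, and both of its $R$ terms are below $1/2$. So each block lies in the event $\mathcal G$ or $\mathcal B$ of its premise. The two blocks cannot both lie in $\mathcal G$: then both premises would be facts, both terms would vanish, and the unit would be sound. For each fixed header, the remaining cases have probability at most $2\cdot4^N\epsilon\eta\cdot2\eta$. Consequently,
$$e_{i-1}\le\frac2\Lambda+4\cdot4^N\epsilon\eta^2\le2\eta\beta+4\cdot8^N\epsilon\beta\le16^N\epsilon\beta=\epsilon_{i-1}\beta.$$
This completes the proof of (9).

**Output.** Apply the power $M^*=2kZ_0/\beta$ to $(p_{0,1,+1},\,q_0)$, and call the result $(P,Q)$.

Suppose the formula is true. By (9), a sound unit with claim $(+1,+1)$ occurs with probability at least $\beta/(2Z_0)$ under $q_0$. By (8), it never occurs under $p_{0,1,+1}$. Hence
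$$d(P,Q)\ge1-\Big(1-\frac\beta{2Z_0}\Big)^{M^*}\ge1-\exp(-k)\ge1-2^{-k}.$$

Suppose the formula is false. Then all units of stage 0 are unsound, so $\chi^2(p_{0,1,+1}\Vert q_0)=e_0/Z_0\le\epsilon_0\beta/Z_0$. Therefore
$$\chi^2(P\Vert Q)\le\exp(2k\epsilon_0)-1\le4k\epsilon_0\le4^{-k}.\qquad∎$$

### C.2 Upper Bound

**Theorem C.2 (Approximation for hierarchical grammars).** *Given two level-$D$ symbols of a hierarchical grammar, with distributions $p$ and $q$, and a rational $\varepsilon\in(0,1)$ in binary, a number within $\varepsilon$ of $d(p,q)$ can be computed in polynomial space.*

*Proof.* Following Kiefer (2018), we store likelihoods in floating point. For a string $w$ of length $2^\ell$, let $I(w)=(p_s(w))_s$, where $s$ ranges over the symbols of level $\ell$. Define $\hat I(w)$ by evaluating (1) recursively and always rounding down, with relative error at most $\delta=\varepsilon2^{-D-3}$ at each node of the parse tree.

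Polynomially many mantissa bits suffice for this. So do polynomially many exponent bits, because a nonzero likelihood is at least $\theta_{\min}^{2^{D+1}}$, where $\theta_{\min}$ is the smallest positive parameter. The rounded vectors therefore range over a set of size $U=2^{\mathrm{poly}}$. Moreover, $\hat I(w'w'')=\Psi_\ell(\hat I(w'),\hat I(w''))$ for a polynomial-time map $\Psi_\ell$.

All coefficients are nonnegative, and the tree has fewer than $2^{D+1}$ nodes. Hence $(1-\varepsilon/4)I\le\hat I\le I$ entrywise.

Let $E$ be the set of strings on which the rounded value of $p$ exceeds that of $q$. Wherever $E$ disagrees with $\{w:p(w)>q(w)\}$, we have $\lvert p(w)-q(w)\rvert\le\frac\varepsilon4\max\{p(w),q(w)\}$. So $p(E)-q(E)$ is within $\varepsilon/2$ of $d(p,q)$.

It remains to approximate $\pi_s(u)=\Pr_{w\sim p_s}[\hat I(w)=u]$. At level 0 it is explicit. At higher levels,
$$\pi_s(u)=\sum_{s',s''}\theta_s(s',s'')\sum_{\Psi_\ell(u',u'')=u}\pi_{s'}(u')\,\pi_{s''}(u'').$$
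Evaluate this recursion depth first, rounding each returned value down to $B$ binary places. The absolute error $\kappa_\ell$ at level $\ell$ satisfies $\kappa_0\le2^{-B}$ and $\kappa_\ell\le2U^2\kappa_{\ell-1}+2^{-B}$.

A polynomial $B$ ensures $2U\kappa_D\le\varepsilon/2$. Summing over the vectors that define $E$ then gives $p(E)-q(E)$ within $\varepsilon/2$. The recursion has depth $D$ and uses polynomial space per call. ∎

## D Other Information-Theoretic Quantities

**Corollary D.1 (Hardness of divergences and entropy).** *Approximating any of the following within $1/5$ is #P-hard for terminating HMMs and PSPACE-hard for hierarchical grammars:*

1. *the squared Hellinger distance $1-A(p,q)$;*
2. *the divergence $\mathrm{KL}(p\Vert q)$, even when it is promised to be finite;*
3. *the entropy $H(p)$ of the generated string, in bits.*

*Proof.* Use the reductions of Thms. B.3 and C.1 with $k$ a sufficiently large constant. By (2), $1-A$ is then close to 0 on no-instances and close to 1 on yes-instances.

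On no-instances, $\mathrm{KL}\le\ln(1+\chi^2)$ is close to 0. On yes-instances, Pinsker's inequality gives $\mathrm{KL}\ge2d^2>1$. The divergence is finite after the reciprocal operation, and dilutions, loops and powers preserve finiteness.

All the constructed models have finite expected length, and hence finite entropy. The mixture $(p+q)/2$ is a model of the same kind. The quantity
$$H\Big(\frac{p+q}2\Big)-\frac{H(p)+H(q)}2$$
is the mutual information between a fair choice of model and the generated string. It is at most $d$, and by Fano's inequality it tends to 1 as $d\to1$. Three entropy estimates determine it within $2/5$, which separates the two cases. ∎
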